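\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\let\phi\varphi
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\opt}{\mathrm{opt}}

\title{An Approximation Scheme for the $(r,p)$-Centroid Problem on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the $(r,p)$-centroid problem (Hakimi, 1983) on trees. A leader opens $p$ facilities, a follower answers with $r$ facilities, and each customer patronizes the closer competitor. The leader wants to minimize the demand lost to the follower. On trees, polynomial algorithms for arbitrary $p$ have been known only for $r=1$ (Spoerhase and Wirth, 2009). We give a polynomial-time approximation scheme for arbitrary $r$ and $p$. It uses no additional facilities and applies to both the discrete and the absolute variant. We also prove that the problem is NP-hard on trees with unit weights and unit lengths. There it has no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$, and no efficient scheme unless $\mathrm{FPT}=\mathrm W[1]$. Finally, we classify the discrete problem on trees for every fixed $r$: it is polynomial for $r\le2$ and, with binary encoded weights, NP-hard for $r\ge3$.
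\end{abstract}

\section{Problem Definitions and Related Work}

Let $T=(V,E)$ be a tree on $n$ nodes with positive integer edge lengths and non-negative integer node weights $w(u)$, all encoded in binary. A \emph{point} is a node or an interior point of an edge. We write $d$ for the distance between points and $w(T)$ for the total weight.

A \emph{leader} chooses a set $X$ of facilities, and then a \emph{follower} chooses a set $Y$. In the \emph{discrete} variant both are sets of nodes. In the \emph{absolute} variant both are sets of points. We say that $Y$ \emph{captures} the node $u$ against $X$ if $d(u,Y)<d(u,X)$, where $d(u,\emptyset)=\infty$. The captured weight is denoted by $w(Y\prec X)$. For $r,p\ge1$ put
\[
 w_r(X):=\max_{|Y|\le r}w(Y\prec X)\qquad\text{and}\qquad \opt:=\min_{|X|\le p}w_r(X).
\]
The \emph{$(r,X)$-medianoid problem} asks for a set $Y$ attaining the maximum. The \emph{$(r,p)$-centroid problem} asks for a set $X$ attaining the minimum \cite{Ha83}. We may assume $r,p\le n$.

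The \emph{ball} of a node $u$ is the set of points at distance less than $d(u,X)$ from $u$. Thus $u$ is captured exactly when $Y$ meets its ball. Assigning every captured node to one capturing facility and keeping the $r$ best facilities shows that
\begin{equation}\label{eq:avg}
 w_{r'}(X)\le \frac{r'}{r}\,w_r(X)\qquad\text{for }r'\ge r .
\end{equation}

\subsection{Related Work and Previous Results}

The follower's problem is a case of maximum coverage location. On trees, both variants of $(r,X)$-medianoid can be solved in polynomial time for arbitrary $r$ \cite{MZH83,Ta96}. We use this as a subroutine. For $r=1$, Spoerhase \cite{Sp10} obtained time $O(n\log n)$ by subdividing the tree into two-terminal subtrees.

The leader's problem is $\Sigma_2^{\mathrm p}$-complete on general graphs \cite{NSW07}. Spoerhase and Wirth \cite{SW09} proved that the absolute variant is NP-hard on paths and the discrete variant on spiders. Their reductions use large numbers and unbounded $r$.

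Positive results for unbounded $p$ concern two special cases. The first is $r=1$, which is polynomial on trees \cite{SW09}. That algorithm was accelerated in \cite{Sp10} and made strongly polynomial by Lazar and Tamir \cite{LT13}; see \cite{Ma26} for a recent improvement on paths. The second case is the path. There the discrete variant is polynomial \cite{SW09}. The absolute variant has an approximation scheme \cite{SW08} and is polynomial for unit weights, where it is known as the one-round discrete Voronoi game \cite{BKM19}.

The path algorithms exploit that each component of $T-X$ is bounded by at most two facilities. In a tree a component can have arbitrarily many facilities on its boundary, and the follower's gain depends on all of them jointly. We are not aware of an earlier constant-factor approximation on trees for unbounded $r$ and $p$.

\subsection{Contribution and Outline of this Paper}

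Our main result is a polynomial-time approximation scheme for both variants of $(r,p)$-centroid on trees, with $r$ and $p$ part of the input. It finds at most $p$ facilities $X$ with $w_r(X)\le(1+\epsilon)\opt$. The error is relative to $\opt$, which can be a tiny fraction of $w(T)$.

The scheme rests on a structural fact. There is a near-optimal placement that agrees with a greedy solution of the problem with \emph{one} follower facility, except on a subtree with $O(r/\epsilon)$ leaves. We cut this subtree by giving the follower $O(\epsilon r)$ facilities for free. The pieces are then independent for both players, and each is described by $O(1/\epsilon^2)$ points, however many facilities lie on its boundary.

We also show that the degree of the running time must grow with $1/\epsilon$ unless $\mathrm{FPT}=\mathrm W[1]$. The same reduction gives NP-hardness on unweighted trees, in contrast to the result of \cite{BKM19} for paths. Lastly, we solve the discrete variant exactly for $r=2$ and prove both variants NP-hard for every fixed $r\ge3$.

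Section~\ref{sec:greedy} recalls the greedy algorithm for $r=1$. Section~\ref{sec:ptas} develops the scheme, and Section~\ref{sec:lower} contains the lower bound. Section~\ref{sec:fixed} treats fixed values of $r$.

\section{The Algorithm of Spoerhase and Wirth}\label{sec:greedy}

We restate the greedy algorithm of \cite{SW09} as an algorithm for hitting subtrees.

Root $T$ at a node $s$, and let $f(v)$ be the father of a node $v\ne s$. Every point counts as its own ancestor and descendant. Two points are \emph{comparable} if one is an ancestor of the other, and an \emph{antichain} is a set of pairwise incomparable points. Let $T_x$ be the set of points descending from the point $x$. For a node $v\neq s$, let $T_v^\circ$ be $T_v$ together with the interior of the edge $(v,f(v))$.

In the discrete variant a \emph{site} is a node. In the absolute variant it is a point at integer distance from $s$. The sites form a rooted tree, which may have exponential size and is never built. The next lemma is a variant, for trees, of the half-integral discretization in \cite{SW09}.

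\begin{lemma}\label{lem:sites}
Some optimal $X$ consists of sites and has at most one point in the interior of each edge.
\end{lemma}
\begin{proof}
Only the absolute variant needs proof. Pairwise intersecting balls in a tree have a common point. Hence one facility can capture a node set $U$ if and only if $d(u,X)+d(u',X)>d(u,u')$ for all $u,u'\in U$, including $u=u'$.

Take an optimal $X$. Move each of its points that is not a site to the neighboring site whose distance from $s$ is even. Suppose that $d(u,x)+d(u',x')\le d(u,u')$ held before the move, where $x,x'\in X$. Each term on the left grows by less than one. If at most one of $x,x'$ moves, the inequality persists by integrality. If both move, the new left side is less than $d(u,u')+2$ and has the parity of $d(u,u')$, so it persists as well. Thus no new set $U$ can be captured.

Finally, two or more points in the interior of one edge can be replaced with its end nodes without increasing any $d(u,X)$.
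\end{proof}

Let $y$ be a position allowed to the follower and let $\emptyset\ne U\subseteq V$. The \emph{zone}
\[
 Z(y,U):=\{\,x \text{ a site}\mid d(u,x)\le d(u,y)\text{ for some }u\in U\,\}
\]
contains $U$. It is a subtree of the tree of sites, because the closed balls defining it all contain $y$. For a set $X$ of sites, $y$ captures all of $U$ if and only if $X$ misses $Z(y,U)$. For $\lambda\ge0$ we call $Z(y,U)$ a \emph{$\lambda$-zone} if $w(U)>\lambda$. Hence $w_1(X)\le\lambda$ means that $X$ hits all $\lambda$-zones.

The greedy algorithm visits the sites bottom-up. It selects $x$ if some $\lambda$-zone $Z_x\subseteq T_x$ is missed by the sites selected so far. Let $G_\lambda$ be the resulting set. It hits every $\lambda$-zone. For $x\in G_\lambda$ the topmost site of $Z_x$ is $x$, since otherwise $Z_x$ would have been hit earlier. Thus $Z_x\cap G_\lambda=\{x\}$. If two subtrees meet, one contains the top of the other. Therefore the zones $Z_x$ are pairwise disjoint, and in particular $|G_\lambda|\le n$. The same argument proves the well-known fact that a family of subtrees with at most $t$ pairwise disjoint members can be hit by $t$ sites.

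To implement the test at $x$, add the site directly above $x$, if there is one, to the sites selected so far. The test succeeds if and only if one facility can capture weight more than $\lambda$ from $V\cap T_x$ against this set. This is a medianoid problem. For a fixed set of selected sites the outcome is monotone in $x$ along an edge, so the next selected site is found by binary search.

\begin{lemma}[cf.\ \cite{SW09}]\label{lem:greedy}
The set $G_\lambda$ can be computed in polynomial time. It hits all $\lambda$-zones, and there are pairwise disjoint $\lambda$-zones $Z_x\subseteq T_x$ for $x\in G_\lambda$. \qed
\end{lemma}

\section{An Approximation Scheme}\label{sec:ptas}

Let $0<\epsilon\le1$ and $k:=\lceil20/\epsilon\rceil$, so that $(1+1/k)^2(1+9/k)\le1+\epsilon$.

We first make the weights small. Let $\omega$ be the $(p+1)$-st largest weight. If it does not exist or is zero, the problem is trivial. Otherwise $\omega\le\opt\le n\omega$. Put $\delta:=\omega/(kn)$ and
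\[
 w'(u):=\lceil\min\{w(u),5n\omega\}/\delta\rceil .
\]
If $X$ is an $\alpha$-approximation for $w'$ with $\alpha\le2$, then $\delta w'_r(X)\le\alpha(1+1/k)\opt\le4n\omega$. So $X$ contains every node whose weight was truncated, and $w_r(X)\le\delta w'_r(X)\le\alpha(1+1/k)\opt$. From now on we therefore assume $w(T)\le5kn^3$ and aim at the ratio $(1+1/k)(1+9/k)$.

\subsection{Placements that are Greedy outside a Skeleton}

A \emph{skeleton} is a connected subgraph $S$ of $T$ containing $s$, viewed as a set of points. Its \emph{leaves} are its nodes without a son in $S$. The components of $T\setminus S$ are the sets $T_v^\circ$ with $v\notin S$ and $f(v)\in S$.

\begin{lemma}\label{lem:exchange}
Let $X$ be a set of sites, and let $S$ be a skeleton that meets every $\lambda$-zone missed by $X$. Then there is a set $A$ of nodes of $S$ such that
\[
 X^*:=(X\cap S)\cup A\cup(G_\lambda\setminus S)
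\]
has at most $|X|$ points and hits every $\lambda$-zone that $X$ hits.
\end{lemma}
\begin{proof}
Let $R=T_v^\circ$ be a component of $T\setminus S$. The disjoint zones $Z_z$ with $z\in G_\lambda\cap R$ avoid $S$, so $X$ hits all of them. Hence $|X\cap R|\ge|G_\lambda\cap R|$. Put $f(v)$ into $A$ if this inequality is strict. Then $|X^*|\le|X|$.

Let $Z$ be a $\lambda$-zone containing some $x\in X$. If $x\in S$, then $x\in X^*$. So let $x$ lie in a component $R=T_v^\circ$. If $Z\subseteq R$, then $G_\lambda\cap R$ hits $Z$. Otherwise $Z$ contains all sites between $x$ and $f(v)$, and we are done if $f(v)\in A$. In the remaining case $|X\cap R|=|G_\lambda\cap R|$. Then $x$ must lie in some $Z_z$ with $z\in G_\lambda\cap R$. This $z$ lies between $x$ and $f(v)$, so $z\in Z\cap X^*$.
\end{proof}

The exchange can create new opportunities for the follower, but each is worth at most $\lambda$. We choose $\lambda$ so that the follower already had many opportunities of that value.

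\begin{lemma}\label{lem:structure}
There are an integer $\lambda\in[0,w(T)]$, a skeleton $S$ with at most $kr$ leaves, and a set $X^*$ of at most $p$ sites such that
\[
 X^*\setminus S=G_\lambda\setminus S\qquad\text{and}\qquad w_r(X^*)\le(1+1/k)\opt .
\]
Moreover, $X^*$ has at most one point in the interior of each edge of $S$.
\end{lemma}
\begin{proof}
Take $X$ from Lemma~\ref{lem:sites}. Let $\lambda$ be the least non-negative integer such that there are no $kr$ pairwise disjoint $\lambda$-zones missed by $X$. Then $\lambda\le w(T)$, and fewer than $kr$ sites hit all $\lambda$-zones missed by $X$. Let $S$ be the smallest skeleton containing these sites, and take $X^*$ from Lemma~\ref{lem:exchange}. It remains to bound $w_r(X^*)$.

Let $|Y|\le r$. Let $Y_0$ consist of those $y\in Y$ that on their own capture a set $U_y$ of weight more than $\lambda$ against $X^*$. For such $y$ the $\lambda$-zone $Z(y,U_y)$ is missed by $X^*$ and hence by $X$. So $y$ captures $U_y$ against $X$ too, and
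\begin{equation}\label{eq:upper}
 w(Y\prec X^*)\le w(Y_0\prec X)+(r-|Y_0|)\lambda .
\end{equation}
If $\lambda=0$ we are done. Otherwise $X$ misses $kr$ pairwise disjoint $(\lambda-1)$-zones $Z(y_i,U_i)$. The sets $U_i$ are disjoint and weigh at least $\lambda$ each. Against $X$, the set $Y_0$ captures weight at most $\opt$ from their union. Choose the $r-|Y_0|$ sets $U_i$ from which it captures least. From these it captures at most $\opt/k$ in total. Adding the corresponding points $y_i$ to $Y_0$ shows
\[
 \opt\ge w(Y_0\prec X)+(r-|Y_0|)\lambda-\opt/k .
\]
Together with \eqref{eq:upper} this proves the lemma.
\end{proof}

Fix $\lambda$, $S$ and $X^*$ as in Lemma~\ref{lem:structure}. Next we cut $S$ into pieces with few leaves.

\begin{lemma}\label{lem:cut}
There is a set $B_0$ of at most $r/k$ nodes of $S$ with the following property. If $v$ is a node and no point of an antichain in $S\cap T_v$ has a proper ancestor in $B_0\cap T_v$, then this antichain has at most $k^2$ points.
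\end{lemma}
\begin{proof}
Set $\ell(v):=1$ for the leaves of $S$. For any other node $v$ of $S$, consider the sum of the values $\ell$ of its sons in $S$. If this sum is at most $k^2$, let it be $\ell(v)$. Otherwise put $v$ into $B_0$ and set $\ell(v):=1$. Each node of $B_0$ reduces the count by at least $k^2$, so $|B_0|\le kr/k^2$.

By induction, an antichain as in the statement has at most $\ell(v)\le k^2$ points. Indeed, it has at most one point if it contains $v$, or if $v$ is a leaf or lies in $B_0$. Otherwise, for each son $c$ of $v$ in $S$, its part in $T_c^\circ$ is a single point or an antichain of the same kind in $T_c$.
\end{proof}

\subsection{Layouts and Profiles}

A \emph{layout} $M=(X,B)$ consists of a set $X$ of sites and a set $B$ of nodes disjoint from $X$. The points of $X$ are leader facilities. The nodes of $B$, called \emph{posts}, are facilities that the follower gets for free. The points of $X\cup B$ are \emph{marked}, and the \emph{size} of $M$ is $|X|$. Unions and restrictions of layouts are taken componentwise. For $U\subseteq V$ and $j\ge0$ let
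\[
 g(M,U;j):=\max_{|Y|\le j}w(\{\,u\in U\mid d(u,Y\cup B)<d(u,X)\,\}).
\]
This function is constant for $j\ge n$. It can be evaluated in polynomial time: count the nodes of $U$ captured by $B$, and solve a medianoid problem for the other nodes of $U$.

We shall compare our solution with the layout $M^*:=(X^*,B_0\setminus X^*)$. By \eqref{eq:avg},
\begin{equation}\label{eq:posts}
 g(M^*,V;j)\le\Bigl(\frac jr+\frac1k\Bigr)w_r(X^*)\qquad\text{for }j\ge r .
\end{equation}

The \emph{profile} of $M$ on $U$ is
\[
 \gamma(M,U):=\begin{cases}
 \bigl(g(M,U;0),\dots,g(M,U;r)\bigr)&\text{if }r\le k^2,\\[2pt]
 \max_{j\ge0}\bigl(g(M,U;j)-\mu j\bigr)&\text{if }r>k^2 .
 \end{cases}
\]
Here $\mu\ge0$ is a price for follower facilities, to be chosen below. It plays the role of the threshold in the path algorithms \cite{SW09,BKM19}. Profiles are compared componentwise.

\begin{lemma}\label{lem:split}
Let $T$ be the union of two closed subtrees $T_1,T_2$ whose only common point $x$ is marked in $M$. Let $U$ be the disjoint union of node sets $U_1\subseteq T_1$ and $U_2\subseteq T_2$. Then $\gamma(M,U)$ is obtained from $\gamma(M\cap T_1,U_1)$ and $\gamma(M\cap T_2,U_2)$ by $(\max,+)$-convolution if $r\le k^2$, and by addition otherwise. In particular, it is monotone in both.
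\end{lemma}
\begin{proof}
A node is captured if and only if none of its nearest points in $X\cup B\cup Y$ belongs to $X$. For a node of $T_i$ all these points lie in $T_i$, because $x$ is marked. Also, a point of $Y$ at $x$ is useless. Hence
\[
 g(M,U;j)=\max_{j_1+j_2=j}\bigl(g(M\cap T_1,U_1;j_1)+g(M\cap T_2,U_2;j_2)\bigr),
\]
and both claims follow.
\end{proof}

On a tree, $g$ need not be concave in $j$. For large $r$, however, pricing loses little.

\begin{lemma}\label{lem:price}
Let $r>k^2$, let $M=(X,B)$ be a layout, and write $g(j)=g(M,V;j)$. There is a fraction $\mu$ with numerator in $\{0,\dots,w(T)\}$ and denominator in $\{1,\dots,n\}$ such that
\[
 \gamma(M,V)+\mu r\le g(\lfloor(1+8/k)r\rfloor).
\]
\end{lemma}
\begin{proof}
Choose integers $0\le r_1<r\le r_2\le n$ such that the least concave majorant of $g$ is linear on $[r_1,r_2]$ and equals $g$ at both ends. Let $\mu$ be its slope there, and write $r=(1-\theta)r_1+\theta r_2$. Then
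\[
 \gamma(M,V)+\mu r=(1-\theta)g(r_1)+\theta g(r_2).
\]
Let $Y_i$ attain $g(r_i)$. We construct a mixture of $Y_1$ and $Y_2$.

For this proof, turn the points of $Y_1\cup Y_2$ into nodes. Split nodes by means of zero-length edges and weightless copies until each has at most two sons. Put a token on each point of $Y_1\cup Y_2$, and visit the non-root nodes bottom-up. Whenever the remaining subtree of a node carries more than $k$ tokens, cut it off as a \emph{part} and put a new token on the father of that node. What remains at the end is the last part. There are at most $2r_2/k$ cuts, and each part carries at most $2k+1$ tokens.

For a part $P$, let $N(P)$ consist of $Y_2\cap P$ and the nodes of $P$ adjacent to other parts. Both $|N(P)|$ and $|Y_1\cap P|$ are at most $2k+2$, and $\sum_P|N(P)|\le r_2+4r_2/k$. Let $a_i(P)$ be the weight that $Y_i\cup B$ captures from $P$.

Given numbers $z_P\in\{0,1\}$, let the follower use $Y_1\cap P$ if $z_P=0$ and $N(P)$ if $z_P=1$. A path enters or leaves $P$ only at nodes of $N(P)$. So a node in a part with $z_P=1$ is still captured if $Y_2\cup B$ captured it, and a node in a part with $z_P=0$ is still captured if $Y_1\cup B$ captured it. The follower therefore gains at least $a(z)$ with at most $m(z)$ facilities besides $B$, where
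\[
 a(z):=\sum_P\bigl((1-z_P)a_1(P)+z_Pa_2(P)\bigr),\quad
 m(z):=\sum_P\bigl((1-z_P)|Y_1\cap P|+z_P|N(P)|\bigr).
\]
Maximize $a(z)$ subject to $m(z)\le r+4r/k$ and $0\le z_P\le1$. The vector with all entries $\theta$ is feasible, since $\theta r_2\le r$, and has value $\gamma(M,V)+\mu r$. An optimal vertex has at most one fractional entry. Round it in a direction that does not decrease $a$. This increases $m$ by at most $2k+2\le4r/k$.
\end{proof}

\subsection{The Dynamic Program}

The algorithm tries every integer $\lambda\in[0,w(T)]$ and, if $r>k^2$, every fraction $\mu$ of the form in Lemma~\ref{lem:price}. We describe one trial.

A \emph{partial solution with top $x$} is a layout contained in $T_x$ in which $x$ is marked. Its profile is taken on $V\cap T_x$. A partial solution with top $x'$ \emph{dominates} one with top $x$ if its size and profile are no larger and one of the following holds:
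\begin{itemize}
\item $x'=x$ is a node, which is a post in both or a leader facility in both;
\item $x$ and $x'$ lie in the interior of the same edge, and $x'$ is an ancestor of $x$.
\end{itemize}
In the second case both tops are leader facilities, since posts are nodes.

We build a table $\mathcal P$ of partial solutions. A \emph{region} is a set $R$ of the form $T_v$ or $T_v^\circ$ for a node $v$. An \emph{assembly} in $R$ is a layout obtained as follows. Choose at most $k^2$ members of $\mathcal P$ whose tops are distinct and form an antichain $D\subseteq R$. Choose a set $L$ of at most $k^2$ nodes of $R$. Take the union of the chosen members. Then add, as leader facilities, all points of $G_\lambda\cap R$ that are comparable with no point of $D$ and are ancestors of no node of $L$.

The nodes $v$ are processed bottom-up in two steps. Layouts of size more than $p$ are always discarded.

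\emph{Step 1.} Do the following once with a leader facility at $v$ and once with a post at $v$. Start with the layout consisting of $v$ alone. For each son $c$ of $v$ in turn, form all unions of a current layout with an assembly in $T_c^\circ$. Keep one union for each pair of size and profile. Here the profile is taken on $v$ and the nodes in the subtrees of the sons treated so far. After the last son, add the kept layouts to $\mathcal P$.

\emph{Step 2} (absolute variant, $v\ne s$). For each assembly $M$ in $T_v$ and each possible profile $\gamma_0$, find the highest site $x$ in the interior of $(v,f(v))$, if any, such that $M$ together with a leader facility at $x$ has profile at most $\gamma_0$. Raising $x$ cannot decrease the profile, so binary search applies. For each size and each $\gamma_0$, add one result with highest top to $\mathcal P$. (Keeping only the most advanced position of the last facility is also the device used on the line in \cite{BKM19}.)

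At the end we compute $w_r(X)$ for all assemblies $(X,B)$ in $T_s=T$. We output the best $X$ over all trials.

\begin{lemma}\label{lem:dp}
In every trial with the value $\lambda$ of Lemma~\ref{lem:structure}, some assembly $M$ in $T$ has size at most $p$ and satisfies $\gamma(M,V)\le\gamma(M^*,V)$.
\end{lemma}
\begin{proof}
Let $Q$ be the set of points of $S$ marked in $M^*$. Note that $B_0\subseteq Q$. Call $x\in Q$ \emph{settled} once $\mathcal P$ contains a partial solution dominating $M^*\cap T_x$.

\emph{Claim.} Let $R$ be a region in which all points of $Q$ are settled, and let $M_0$ be a layout outside $R$. Then some assembly $M$ in $R$ has size at most that of $M^*\cap R$ and satisfies
\[
 \gamma(M\cup M_0,V\cap R)\le\gamma((M^*\cap R)\cup M_0,V\cap R).
\]

To prove this, let $D$ be the set of topmost points of $Q\cap R$. Let $L$ be the set of leaves of $S$ in $R$ that descend from no point of $D$. Then $D\cup L$ is an antichain in $S\cap R$ without proper ancestors in $B_0\cap R$. It is either a single point in the interior of the top edge of $R$, or Lemma~\ref{lem:cut} applies. In both cases $|D\cup L|\le k^2$.

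Consider a point of $R$ that descends from no point of $D$. It lies in $S$ exactly if it is an ancestor of a point of $D\cup L$, and in this case it is unmarked in $M^*$. Otherwise it is marked exactly if it belongs to $G_\lambda$, and then it is a leader facility. So $M^*\cap R$ arises by the assembly rule from $L$ and the layouts $M^*\cap T_x$ with $x\in D$.

Replace these layouts one at a time with dominating members of $\mathcal P$. The new top $x'$ lies in $R$ and is comparable with the same points as the old top $x$. Hence the tops remain an antichain, and the added points of $G_\lambda$ stay the same. Apply Lemma~\ref{lem:split} at $x$ before the replacement and at $x'$ after it, with $U_1=V\cap T_x=V\cap T_{x'}$ and $U_2=(V\cap R)\setminus U_1$. The profile on $U_1$ does not increase, by domination. On the other side, the only possible change is that a leader facility moves from $x$ to $x'$. This brings it closer to all nodes of $U_2$, so that profile does not increase either. The claim follows.

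We now show by induction that each point of $Q$ is settled in the step responsible for it. Let $v\in Q$ be a node, and let $M_0$ be $v$ with its mark in $M^*$. Apply the claim to $T_c^\circ$ for each son $c$, and apply Lemma~\ref{lem:split} at $v$. It follows that, after each son, Step~1 keeps a layout whose size and profile are at most those of the corresponding part of $M^*$. So $v$ is settled.

Let $x\in Q$ lie in the interior of $(v,f(v))$. This edge belongs to $S$, so $x$ is the only marked point in its interior. Apply the claim with $R=T_v$ and with $M_0$ a leader facility at $x$. For the resulting assembly and $\gamma_0=\gamma(M^*\cap T_x,V\cap T_x)$, Step~2 finds a site at least as high as $x$. So $x$ is settled.

The claim with $R=T$ and empty $M_0$ completes the proof.
\end{proof}

Let $M=(X,B)$ be the assembly of Lemma~\ref{lem:dp}. If $r\le k^2$, then \eqref{eq:posts} gives
\[
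 w_r(X)\le g(M,V;r)\le g(M^*,V;r)\le(1+1/k)\,w_r(X^*).
\]
If $r>k^2$, consider the trial with the price that Lemma~\ref{lem:price} provides for $M^*$. Then
\[
 w_r(X)\le g(M,V;r)\le\gamma(M,V)+\mu r\le\gamma(M^*,V)+\mu r\le(1+9/k)\,w_r(X^*).
\]
By Lemma~\ref{lem:structure}, the ratio is at most $(1+1/k)(1+9/k)$ in both cases.

There are $(kn)^{O(1)}$ trials. In each, the number of possible profiles is at most $(w(T)+1)^{k^2+1}$ if $r\le k^2$, and at most $(n+1)(w(T)+1)$ otherwise. Hence $|\mathcal P|=(kn)^{O(k^2)}$, and each region has $(kn)^{O(k^4)}$ assemblies. Every evaluation and every binary search takes polynomial time.

\begin{theorem}\label{thm:ptas}
For the discrete and the absolute $(r,p)$-centroid problem on a tree, and for every $0<\epsilon\le1$, one can compute a set $X$ of at most $p$ facilities with $w_r(X)\le(1+\epsilon)\opt$. The running time is $(n/\epsilon)^{O(1/\epsilon^4)}$ times a polynomial in the input length. \qed
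\end{theorem}

\section{A Lower Bound}\label{sec:lower}

We now show that the exponent in Theorem~\ref{thm:ptas} has to depend on $\epsilon$, under standard assumptions.

In \emph{partitioned subgraph isomorphism} we are given a pattern graph $H$ with $m$ edges and a host graph on the vertices $1,\dots,N$. The host vertices are partitioned into classes, one for each vertex of $H$. We must choose a vertex from each class so that every edge of $H$ is mapped to a host edge. For complete $H$ this is the multicolored clique problem, which is NP-hard and W[1]-hard with parameter $m$ \cite{FHRV09}.

\begin{theorem}[\cite{Ma10}]\label{thm:marx}
Unless the exponential time hypothesis fails, partitioned subgraph isomorphism cannot be solved in time $F(H)\,N^{o(m/\log m)}$ for any function $F$. \qed
\end{theorem}

We may assume that $H$ has no isolated vertices. We first rewrite the problem as a system of comparisons. For each vertex of $H$ form a set of \emph{items}, namely the vertices of its class. For each edge of $H$ form another set of items, namely the host edges between its two classes. This gives sets $I_1,\dots,I_q$ with $m\le q\le3m$, which we may assume non-empty. Let $I$ be their disjoint union.

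That a chosen edge ends in a chosen vertex is expressed by two inequalities. So the task is to choose items $i_j\in I_j$ satisfying $4m$ comparisons
\[
 \alpha_b(i_{\sigma(b)})\le\beta_b(i_{\kappa(b)}),\qquad b=1,\dots,4m,
\]
where $\sigma(b)\ne\kappa(b)$ and the functions $\alpha_b,\beta_b$ take values in $\{1,\dots,N\}$. We add a set $I_0=\{i_0\}$ and append $2q$ dummy comparisons. For these, $\kappa(b)=0$ and $\alpha_b\equiv\beta_b\equiv1$, while $\sigma(b)$ runs through $1,\dots,q,q,\dots,1$. Put
\[
 J:=4m+2q,\qquad\Delta:=(J+1)N+1,\qquad W:=q(2J+1)+J .
\]

The tree has a center $o$ and one \emph{leg} for each item, including $i_0$. The leg of $i\in I_j$ has a main path of length $10\Delta$ from $o$ to a \emph{guard}. It carries the following nodes.
\begin{itemize}
\item For each $b$ with $\sigma(b)=j$ there is a \emph{signal} with index $b$, weight one and \emph{level} $a=bN+\alpha_b(i)$. It lies on the main path at distance $5\Delta-a$ from $o$.
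\item For each $b$ with $\kappa(b)=j$ there are a \emph{bonus} and a \emph{probe} with index $b$ and level $a=bN+\beta_b(i)$. They lie on the main path at distances $5\Delta+a$ and $2a+1$ from $o$, respectively. The bonus weights are chosen so that, for each such $b$, the bonuses of this leg with index at most $b$ weigh $|\{b'\le b\mid\sigma(b')\ne j\}|$ in total.
\item If $i\ne i_0$, a side path branches off at distance $6\Delta$ from $o$. At distances $1$, $4\Delta+1$ and $4\Delta+2$ from the branching node it carries a \emph{prize} of weight $J+1$, a \emph{decoy} of weight $J$, and another guard.
\end{itemize}
Guards weigh $W+1$, and all other nodes weigh zero. All levels are less than $\Delta$. The signals and bonuses of one leg weigh at most $J$ together. We set $r:=q+1$ and let $p$ be the number of guards plus $|I|-q$.

A placement is \emph{standard} if it consists of all guards and all but $q$ prizes. A leg is then \emph{open} if it contains no occupied prize. For a standard placement the balls are as follows.
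\begin{enumerate}
\item[(a)] In an open leg, the leader facility nearest to a signal or bonus is the guard of the main path. The ball of a signal of level $a$ contains the main path except for the guard. In the other legs it contains the points at distance less than $2a$ from $o$. The ball of a bonus of level $a$ lies in its own leg, and on the main path it consists of the points at distance strictly between $2a$ and $10\Delta$ from $o$. Both kinds of balls contain only points of the side path at distance less than $4\Delta$ from the branching node.
\item[(b)] In any other leg, the balls of signals and bonuses stay in the leg, at distance more than $2\Delta$ from $o$, and do not pass the prize.
\item[(c)] The ball of a decoy has radius one. It meets no ball of a signal, a bonus or another decoy.
\end{enumerate}

Suppose first that $i_1,\dots,i_q$ satisfy all comparisons. Take the standard placement in which the legs of $i_0,\dots,i_q$ are open. The open legs carry exactly one signal of each index. We claim that no point $y$ captures more than $J$ apart from prizes. This is clear if $y$ captures a decoy or $d(o,y)\ge2\Delta$. Otherwise $y$ captures signals and bonuses of open legs only. If it captures no bonus, the claim again holds. So let $y$ lie on the leg of $i_j$, and let $b$ be the largest index of a captured bonus. By (a) and comparison $b$, the point $y$ captures no signal of index at most $b$ from another leg. Its gain is therefore at most
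\begin{equation}\label{eq:count}
 |\{b'\le b\mid\sigma(b')\ne j\}|+|\{b'>b\mid\sigma(b')\ne j\}|+|\{b'\mid\sigma(b')=j\}|=J .
\end{equation}
Hence the follower gains at most $q(J+1)+(q+1)J=W$, even with arbitrary points.

Conversely, let $X$ be a set of at most $p$ arbitrary points against which no $r$ nodes capture more than $W$. Then $X$ contains all guards. So at least $q$ legs with a prize contain no further point of $X$, except possibly $o$. A facility on the decoy of such a leg captures the decoy and the prize. In this way $q$ facilities gain $q(2J+1)=W-J$. One more unoccupied prize would give the follower $W+1$. Thus $X$ is standard, and no probe captures signals and bonuses of weight more than $J$.

Let $n_j$ be the number of open legs of $I_j$, so that $n_1+\dots+n_q=q$. The probe of index $b$ on the leg of $i_0$ captures bonuses of weight $b$ and all signals of open legs with index greater than $b$. Hence $\sum_{b'>b}n_{\sigma(b')}\le J-b$ for every dummy index $b$. By the order of the dummy comparisons, this gives
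\[
 n_1+\dots+n_l\le l\qquad\text{and}\qquad n_{l+1}+\dots+n_q\le q-l\qquad(1\le l\le q).
\]
So $n_j=1$ for all $j$, and the open legs select items $i_1,\dots,i_q$. If these violated comparison $b$, the probe of index $b$ on the leg of $i_{\kappa(b)}$ would capture everything counted in \eqref{eq:count} and also the signal of index $b$. Hence all comparisons hold.

In both variants, therefore, $\opt\le W$ if and only if the instance is solvable. All numbers in the construction are polynomially bounded, and we can remove them altogether. Subdivide the edges into unit edges by weightless nodes, and let $n'$ be the resulting number of nodes. Put $K:=2(n'+r)$. Attach $Kw(u)$ leaves by unit edges to each node $u$, and then give all nodes weight one. We project a facility on a new edge to the old end of that edge. If the edge of a leaf at $u$ carries no facility other than at $u$, this leaf is captured exactly when $u$ is.

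In a solvable instance, the standard placement above now loses at most $KW+n'+r=K(W+\frac12)$ nodes, as one sees by projecting the follower. In an unsolvable instance, project the leader. The follower captures old nodes of former weight at least $W+1$ against the projection. Their new edges carry no leader facility, so at least $K(W+1)$ leaves are captured. A $(1+\epsilon)$-approximation with $\epsilon=1/(2W+2)=\Theta(m^{-2})$ distinguishes the two cases. With Theorem~\ref{thm:marx} and the hardness of multicolored clique we obtain the following.

\begin{theorem}\label{thm:lower}
The discrete and the absolute $(r,p)$-centroid problem are NP-hard on trees with unit weights and unit lengths. On these trees there is no $(1+\epsilon)$-approximation scheme with running time
\begin{enumerate}
\item[(i)] $(n/\epsilon)^{O(1)}$, unless $\mathrm P=\mathrm{NP}$;
\item[(ii)] $F(\epsilon)\,n^{O(1)}$ with $F$ computable, unless $\mathrm{FPT}=\mathrm W[1]$;
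\item[(iii)] $F(\epsilon)\,n^{o(\epsilon^{-1/2}/\log(1/\epsilon))}$, unless the exponential time hypothesis fails. \qed
\end{enumerate}
\end{theorem}

\section{A Fixed Number of Follower Facilities}\label{sec:fixed}

The reduction above lets $r$ grow. We now determine where the discrete problem becomes hard when $r$ is fixed. Weights are again arbitrary integers in binary.

\subsection{Two Facilities}

Consider the discrete variant with $r=2$. For a given root, a node $v$ and $i\ge1$, put
\[
 \psi(v,i):=\min\{\,\lambda\in\mathbb Z_{\ge0}\mid |(G_\lambda\cap T_v)\cup\{v\}|\le i\,\},\qquad
 X(v,i):=(G_{\psi(v,i)}\cap T_v)\cup\{v\},
\]
and let $\psi(v,0):=\infty$. By Lemma~\ref{lem:greedy}, for each son $c$ of $v$, the number $|G_\lambda\cap T_c|$ is the minimum size of a set hitting all $\lambda$-zones in $T_c$. It is thus monotone in $\lambda$, and $\psi$ can be computed by binary search. Against $X(v,i)$, one facility captures at most $\psi(v,i)$ from $T_v$.

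Let $X$ be optimal. The $(\opt/2)$-zones missed by $X$ intersect pairwise, since two disjoint ones would give the follower more than $\opt$. So we can choose the root $s$ such that
\begin{equation}\label{eq:root}
 \text{every $(\opt/2)$-zone missed by $X$ contains $s$.}
\end{equation}
Let $C$ be the set of nodes without an ancestor in $X$. Among all optimal $X$ satisfying \eqref{eq:root} for this root, choose one with $|C|$ minimum. Then $X\neq\emptyset$. Let $D$ be the set of topmost nodes of $X$, and put
\[
 p_v:=|X\cap T_v|,\qquad \tau:=\max_{v\in D}\psi(v,p_v).
\]
Let $\phi(v)$ be the largest weight that one facility can capture from $T_v$ against $X\cup\{v\}$. By \eqref{eq:root} we have $\phi(v)\le\opt/2$. For $\lambda\ge\phi(v)$ and a son $c$ of $v$, the set $X$ hits all $\lambda$-zones in $T_c$, so
\begin{equation}\label{eq:sons}
 p_c\ge|G_\lambda\cap T_c| .
\end{equation}
For $v\in D$ this gives $\psi(v,p_v)\le\phi(v)$. Hence $\tau\le\opt/2$, and against $X$ one facility can capture weight at least $\tau$ outside $C$.

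\begin{lemma}\label{lem:two}
Every $v\in C$ satisfies $\psi(v,p_v)>\max\{\tau,\phi(v)\}$.
\end{lemma}
\begin{proof}
Suppose not, and let $X'$ arise from $X$ by replacing $X\cap T_v$ with $X(v,p_v)$. Against $X'$, a facility in $T_v$ captures at most $\psi(v,p_v)\le\opt/2$. A facility outside $T_v$ captures only nodes outside $T_v$, and it captures them against $X$ too. Thus \eqref{eq:root} holds for $X'$, and two facilities on the same side gain at most $\opt$.

Now let one facility lie in $T_v$, and let the other lie outside and capture the set $U$. If $w(U)\le\opt/2$, they gain at most $\opt$. Otherwise its zone contains $s$ and misses $X'$, so $U\subseteq C\setminus T_v$. Against $X$, the follower can capture $U$ and, disjointly from it, weight $\max\{\tau,\phi(v)\}$. Hence $w(U)+\psi(v,p_v)\le\opt$. So $X'$ is optimal, contradicting the minimality of $|C|$.
\end{proof}

By Lemma~\ref{lem:two}, a node $v\in C\cup D$ lies in $D$ if and only if $\psi(v,p_v)\le\tau$. Next let $v\in C$ with $p_v\ge1$, and put $\lambda:=\psi(v,p_v)-1\ge\phi(v)$. By the definition of $\psi$, the numbers $|G_\lambda\cap T_c|$ of the sons $c$ sum to at least $p_v=\sum_cp_c$. So equality holds in \eqref{eq:sons} for every son. If $p_v=0$, all $p_c$ are zero. Consequently the triple $(s,p_s,\tau)$ determines, from the top down, the set $D$ and the numbers $p_v$ for $v\in D$.

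The set $\bigcup_{v\in D}X(v,p_v)$ has at most $p$ nodes and is optimal. Indeed, a facility in $C$ captures the same subset of $C$ as against $X$. Any other facility captures at most $\tau\le\opt/2$, and this much was available outside $C$ against $X$ as well.

Since $\tau$ is one of the values $\psi(v,i)$, there are polynomially many triples. We try them all and keep the best feasible result.

\subsection{Three or More Facilities}

Fix $r\ge3$. We reduce from the NP-complete partition problem: given non-negative integers $a_1,\dots,a_m$ with sum $2A>0$, decide whether some of them sum to $A$. We may assume that at least $r$ of them are zero, so $m\ge r+1$. Put
\[
 F_l:=2^{l+2}A,\qquad F:=\sum_{l=1}^mF_l,\qquad K:=2F+8A,\qquad W:=(2r+1)K+F+3A .
\]

The center $o$ has weight $3K$. A path starting at $o$ carries a node $o'$ of weight $2A$ at distance $3$ and a guard at distance $4$. For each $l$ there is a \emph{gadget}. It consists of a weightless \emph{hub} and two legs of length $30$ leading from the hub to guards. The hub is joined to $o$ by an edge of length $6$, whose interior is not part of the gadget. The legs carry nodes with the following weights.
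\begin{center}
\begin{tabular}{l|ccc}
 & long signal & short signal & prize\\\hline
distance from the hub & $10$ & $11$ & $14$\\
weight in the left leg & $F_l+a_l$ & $0$ & $2K$\\
weight in the right leg & $F_l$ & $2a_l$ & $2K-2a_l$
\end{tabular}
\end{center}
The signals and $o'$ weigh $K$ in total. Guards weigh $W+1$, and $p$ is the number of guards plus $m$.

Suppose the leader occupies the guards and one further point in each gadget. Call a gadget \emph{regular} if this point lies on a leg at distance in $[10,14]$ from the hub. The other leg is then \emph{open}. A facility at $o$ captures $o$ and both signals of every open leg. A facility at $o'$ captures $o$, $o'$ and the long signal of every open leg. If all gadgets are regular, let $A'$ be the sum of those $a_l$ whose right leg is open. The two sets just described then weigh
\begin{equation}\label{eq:two}
 3K+F+2A+A'\qquad\text{and}\qquad 3K+F+4A-A' .
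\end{equation}

Assume that a partition exists. Let the leader occupy the guards and one prize in each gadget, so that $A'=A$. The ball of $o$ has radius $4$, and the ball of an unoccupied prize extends less than $2$ beyond its hub. These balls are pairwise disjoint. They also avoid the balls of the signals in non-open legs, whose radii are at most $4$.

Unless the follower captures $o$ and $r-1$ prizes, the gain is thus at most $2rK+K<W$. If the follower does capture them, no signal of a non-open leg is captured. If $o'$ is not captured either, the gain is at most the first value in \eqref{eq:two} plus $2K(r-1)$, which is $W$. Suppose that $o'$ is captured. The ball of $o'$ has radius $1$, and the ball of a short signal extends less than $2$ beyond $o$. So the facility capturing $o'$, which is the one capturing $o$, captures no short signal. Each other facility captures at most the short signal next to its prize, and these two nodes weigh $2K$ together. The gain is then at most the second value in \eqref{eq:two} plus $2K(r-1)$, which is again $W$. This holds for arbitrary points of the follower.

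Conversely, let $X$ be a set of at most $p$ arbitrary points against which no $r$ nodes capture more than $W$. Then $X$ contains all guards, and at least $m\ge r+1$ prizes are unoccupied. Suppose some gadget contains no further point of $X$. Then its hub captures both its prizes. With $r-1$ other prizes the follower gains at least $2K(r+1)-4A>W$. So each gadget contains exactly one further point, and $X$ has no others.

Suppose that some gadget is not regular, and let $l$ be the largest index of such a gadget. In each of its legs, a facility on the long signal or one on the prize captures both these nodes. The follower uses two facilities in this way, one at $o$, and $r-3$ on other prizes. Since $2F_l=F_1+\dots+F_l+8A$, the gain is at least
\[
 3K+2K(r-1)-4A+2F_l+\sum_{l'>l}F_{l'}=W+A .
\]
Hence all gadgets are regular. The follower can now take $r-1$ prizes of weight $2K$, in gadgets with $a_l=0$, and the larger value in \eqref{eq:two}. This exceeds $W$ unless $A'=A$. So a partition exists.

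Together with the result of \cite{SW09} for $r=1$, we have the following classification.

\begin{theorem}\label{thm:fixed}
The discrete $(r,p)$-centroid problem on trees can be solved in polynomial time for $r\le2$. For every fixed $r\ge3$, both the discrete and the absolute variant are NP-hard on trees with binary encoded weights. \qed
\end{theorem}

\section{Concluding Remarks}

The greedy algorithm for one follower facility describes a near-optimal placement against $r$ facilities everywhere outside a subtree with $O(r/\epsilon)$ leaves. This gave an approximation scheme for $(r,p)$-centroid on trees, and under standard assumptions the scheme cannot be made efficient or fully polynomial.

Several questions remain. The exponent of our scheme is $O(\epsilon^{-4})$, while the lower bound is about $\epsilon^{-1/2}$. The reduction for fixed $r\ge3$ uses exponentially large weights, so a fully polynomial scheme for each fixed $r$ is not excluded. We have not determined the complexity of the absolute variant for $r=2$. Finally, Lemma~\ref{lem:exchange} depends on the duality between hitting and packing subtrees, and an extension to graphs of bounded treewidth would need a replacement for it.

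\end{document}
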